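# Selecting Marketing Budgets for Profit: Tight Approximation Ratios for Every Distribution of Incentive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that pays members of a social network to promote a product must decide whom to pay and how much to spend. Its profit is a submodular revenue minus a linear cost, an objective with no constant-factor approximation for worst-case costs. We study this problem when the network is arbitrary but each user's cost is a list price multiplied by independent noise. For every noise distribution $D$ and every number of users $n$, we determine up to a constant factor the best ratio achievable with polynomially many value queries. Greedy budget selection, supplemented by a small exhaustive search, attains it without knowing $D$. The ratio has order $\ln n/n$ for two-point noise, $\sqrt{\ln n/n}$ for noise uniform on $[1,2]$, and $\ln\ln n/\sqrt{\ln n}$ for log-normal noise. A constant ratio is possible exactly when halving an offer reduces its chance of covering the cost by at most a constant factor. This dichotomy also holds for explicit independent cascade networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a range of polynomial tails we find the exact constant. With uniform or exponential costs, a linear number of queries secures $88.6\%$ of the optimal expected profit, and $8/9$ cannot be exceeded for uniform costs.

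## 1. Introduction

Influencer campaigns are judged by what they earn net of what they cost. The size of the budget is therefore a decision in its own right. Additional spending reaches more customers, but the audiences of successive influencers overlap, and the fees they charge vary widely.

Umrawal et al. (2026) address this decision with a nested procedure. They rank users greedily by influence per unit of cost, and then search along the ranking for the most profitable budget. They test the procedure on real networks with randomly drawn costs. Their analysis concerns influence at a given budget, and it leaves open how the resulting profit compares with the best possible profit.

Guarantees on influence do not settle this question. A campaign that earns $63\%$ of the optimal revenue at the same cost may lose money. With adversarial costs, profit maximization contains the maximum independent set problem. The hard instances, however, require costs to be finely matched to revenues. This raises the question of how much variation in costs is needed to make profit optimization tractable. We answer it for every distribution.

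### 1.1. Contributions

1. **A classification of all cost distributions.** We define a quantity $\varepsilon_n(D)$ from the distribution function of the noise. An algorithm with $O(n^2)$ value queries earns an $\varepsilon_n(D)/9$ fraction of the optimal expected profit (Theorem 1). No algorithm with polynomially many queries earns more than $O(\varepsilon_n(D))$ in general (Theorem 2).

2. **A criterion for constant-factor guarantees.** If $D(2p)\le CD(p)$ for all $p$, greedy budget selection alone has a constant ratio. If no such $C$ exists, a constant ratio is impossible even in the independent cascade model, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

3. **Exact constants for polynomial tails.** An ascending-offer algorithm approaches an explicit ratio $\alpha_\kappa$ when the lower tail has exponent $\kappa\ge1$. The ratio is optimal for $\kappa=2$ and for every $\kappa\ge4$. It is within $0.003$ of optimal for $\kappa=1$ (Theorem 4).

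### 1.2. Organization

Section 2 reviews related work, and Section 3 states the model. Section 4 analyzes greedy budget selection. Section 5 proves the matching limits and evaluates them for common distributions. Section 6 derives exact constants, and Section 7 concludes.

## 2. Conceptual Motivation and Related Literature

Kempe et al. (2003) showed that expected influence is submodular in the standard diffusion models. Bhimaraju et al. (2024) and Umrawal et al. (2026) study fractional incentives with user-specific responses. Profit objectives for viral marketing appear in Lu and Lakshmanan (2012) and, with budget saving, in Chen et al. (2020).

For a monotone submodular revenue $f$ and a linear cost $w$, the known general guarantees discount the two terms differently. Sviridenko et al. (2017), Harshaw et al. (2019) and Feldman (2021) obtain $(1-1/e)f(O)-w(O)$ against any set $O$. Feige et al. (2013) and Jin et al. (2021) obtain
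$$f(O)-w(O)-w(O)\ln\frac{f(O)}{w(O)},$$
which is tight for fixed costs. This bound is a vanishing fraction of the profit when margins are thin. Recent procurement work studies the same objective with private costs (Cui et al. 2026).

A second literature replaces worst-case inputs by perturbed ones (Spielman and Teng 2004). Beier and Vöcking (2006) treat linear objectives with random coefficients. Rubinstein and Zhao (2022) perturb the budget of a submodular problem, and they explain why several natural perturbations of the function do not help. Balkanski and Hartline (2016) assume independent random costs and compare posted prices with the best budget-feasible mechanism. Our benchmark is the optimal profit for the realized costs. To our knowledge, its approximability as a function of the cost distribution has not been determined before.

Several of our tools come from this work. Conditioning on all costs but one follows Beier and Vöcking (2006). Exhaustive search in logarithmic blocks is due to Halldórsson (2000). Our oracle bounds adapt the hidden-set method of Feige et al. (2011) and Vondrák (2013). The increasing weights in Section 6 follow Harshaw et al. (2019) and Feldman (2021).

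## 3. Mathematical Model and Problem Formulation

Let $V$ be a set of $n\ge3$ users, and let $\sigma(S)$ be the expected size of a cascade started from $S$. Under the independent cascade (IC) model, $\sigma$ is monotone and submodular (Kempe et al. 2003).

Following Umrawal et al. (2026), an incentive $x_v\in[0,1]$ costs $w_vx_v$. It activates user $v$ with probability $a_vx_v+b_v$, independently of other users. Here $a_v,b_v\ge0$, and incentives are scaled so that $a_v+b_v\le1$. Let $\tilde\sigma(\mathbf x)$ be the resulting expected influence, and let $r$ be the revenue per adopter.

**Definition 1 (Incremental Revenue and Profit).** For $S,T\subseteq V$, let
$$f(S)=r\,[\tilde\sigma(\mathbf 1_S)-\tilde\sigma(\mathbf 0)],\qquad \pi(S)=f(S)-w(S),\qquad \Pi(T)=\max_{S\subseteq T}\pi(S),$$
where $w(S)=\sum_{v\in S}w_v$. Write $\Pi=\Pi(V)$ and $f(v\mid S)=f(S\cup\{v\})-f(S)$.

**Lemma 1.** *The function $f$ is monotone and submodular. The incremental profit of a fractional allocation $\mathbf x$ equals $\mathbb E\,\pi(S)$, where $S$ contains each $v$ independently with probability $x_v$. Moreover, $\Pi(T\cup T')\le\Pi(T)+\Pi(T')$.*

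*Proof.* Give each user an independent uniform threshold. Let $B_0$ and $B_1$ contain the users whose thresholds are at most $b_v$ and $a_v+b_v$, respectively. Then $\tilde\sigma(\mathbf 1_S)=\mathbb E\,\sigma(B_0\cup(S\cap B_1))$, which is monotone and submodular. The second claim holds because profit is affine in each $x_v$. The third follows by splitting an optimal set into two disjoint parts and using the subadditivity of $f$. ∎

Thus $\Pi$ is the best incremental profit over all budgets and all fractional allocations, and we may assume that algorithms return sets. A ratio for incremental profit also holds for total profit, which adds a nonnegative constant.

From now on, $f$ is any monotone submodular function with $f(\emptyset)=0$, accessed through value queries. For an IC network, one can replace $f$ by an average over polynomially many simulations, at an arbitrarily small additive error.

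**Problem 1 (Profit Maximization with Perturbed Costs).** An adversary fixes $f$ and list prices $c_v>0$. The costs are $w_v=c_vW_v$, where the $W_v>0$ are independent with distribution function $D$. The algorithm sees the list prices and the costs, and returns a set $S$. It has *ratio* $\rho$ if $\mathbb E\,\pi(S)\ge\rho\,\mathbb E\,\Pi$ for every choice of the adversary.

Let
$$\Sigma(p)=\mathbb E\,(p-W)^+=\int_0^pD(t)\,dt$$
be the expected surplus from a user with list price $1$ and value $p$.

**Definition 2 (Flatness).** For $\epsilon\in(0,1]$, the distribution $D$ is *$\epsilon$-flat at size $n$* if some price $p>0$ satisfies
$$\text{(i)}\ \ \Sigma(p)\le\epsilon^2p\,D((1+\epsilon)p),\qquad\qquad\text{(ii)}\ \ D((1+\epsilon)p)\ge\frac{\ln n}{\epsilon n}.$$
Let $\varepsilon_n(D)$ be the infimum of such $\epsilon$, or $1$ if there is none.

Condition (i) says that bargains below $p$ are negligible compared with the supply of users just above $p$. Condition (ii) says that this supply is too large to search exhaustively. Both conditions persist when $\epsilon$ increases, and always $\varepsilon_n(D)\ge\ln n/n$.

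**Definition 3 (Doubling).** The distribution $D$ is *$C$-doubling* if $D(2p)\le CD(p)$ for all $p>0$. It is *doubling* if this holds for some $C$.

## 4. Efficient Approximation Algorithm with Provable Guarantees

**Algorithm 1. Greedy Budget Selection with Block Search**

1. Start from $S=\emptyset$. While some user has $f(v\mid S)\ge w_v$, add a user maximizing $f(v\mid S)/w_v$, breaking ties by a fixed order.
2. Sort all users by increasing $w_v/c_v$, and cut the list into consecutive blocks of $\lceil\ln n\rceil$ users. Find the most profitable subset of each block.
3. Return the most profitable set found in Steps 1 and 2.

**Algorithm Description.** Ratios decrease along the greedy order, so Step 1 returns its most profitable prefix. This is the budget selection of Umrawal et al. (2026), except that gains account for baseline adoption and the budget is not capped. One order serves every value of $r$. Step 2 covers the case in which a few unusually cheap users carry most of the profit.

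**Theorem 1 (Guarantee for Every Distribution).** *Algorithm 1 has ratio at least $\varepsilon_n(D)/9$.*

*Proof.* Fix $0<\epsilon<\varepsilon_n(D)$, and let $\mathrm{ALG}$ denote the profit returned. Put
$$\tau=\frac{\ln n}{\epsilon n},\qquad R=\{v:D(W_v)<\tau\}.$$
Since $\Pi\le\Pi(V\setminus R)+\Pi(R)$, it suffices to bound these two terms.

*The greedy step.* Let $S$ be the prefix of the greedy order chosen with ratio at least $1+\epsilon$, so that $\pi(S)\le\mathrm{ALG}$. Let $S^{-v}$ be the corresponding prefix when user $v$ is deleted, and define
$$p_v=\frac{f(v\mid S^{-v})}{1+\epsilon}.$$
This price does not depend on $w_v$.

If $v\notin S$, then $S=S^{-v}$, and hence $f(v\mid S)=(1+\epsilon)p_v$ and $w_v>p_v$.

If $v\in S$, the users chosen before $v$ form a prefix of $S^{-v}$. The marginal revenue $g_v$ of $v$ at its selection is therefore at least $(1+\epsilon)\max\{p_v,w_v\}$. This gives $g_v-w_v\ge\frac{\epsilon}{1+\epsilon}g_v+(p_v-w_v)^+$. Summing over $S$, we obtain
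$$\pi(S)\ge\frac{\epsilon}{1+\epsilon}f(S)+\sum_{v\in V}(p_v-w_v)^+.\tag{1}$$

For any $O\subseteq V\setminus R$, monotonicity and submodularity give
$$\pi(O)\le f(S)+\sum_{v\notin S\cup R}\big(f(v\mid S)-w_v\big)^+.$$
Write $D_v=D((1+\epsilon)p_v/c_v)$. A term of the last sum is at most $\epsilon p_v$. It is positive only if $w_v\le(1+\epsilon)p_v$, and in that case $v\notin R$ implies $D_v\ge\tau$. Given the other costs, its expectation is thus at most $\epsilon p_vD_v\mathbf 1\{D_v\ge\tau\}$.

When $D_v\ge\tau$, the price $p_v/c_v$ satisfies (ii), so it must violate (i). Therefore
$$\epsilon p_vD_v\le\frac{c_v}{\epsilon}\,\Sigma(p_v/c_v)=\frac1\epsilon\,\mathbb E\big[(p_v-w_v)^+\mid w_{-v}\big].\tag{2}$$
Combining (1) and (2) gives
$$\mathbb E\,\Pi(V\setminus R)\le\mathbb E\Big[f(S)+\frac1\epsilon\sum_v(p_v-w_v)^+\Big]\le\frac{1+\epsilon}{\epsilon}\,\mathbb E\,\pi(S).\tag{3}$$

*The block step.* The set $R$ is a prefix of the list in Step 2. Let $M=4\ln n/\epsilon$. If $|R|<M+1$, then at most $4/\epsilon+2\le6/\epsilon$ blocks cover $R$. By Lemma 1, $\Pi(R)\le6\,\mathrm{ALG}/\epsilon$.

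Otherwise, $|R\setminus\{v\}|\ge M$ for every $v$, and we use $\Pi(R)\le\sum_v\Pi(\{v\})$. Users belong to $R$ independently, each with probability at most $\tau$. Hence
$$\Pr\big[|R\setminus\{v\}|\ge M\big]\le e^{(e-1)n\tau-M}\le n^{-2}.$$
This event is independent of $w_v$, and $\Pi(\{v\})\le\mathrm{ALG}$. The second case thus contributes at most $\mathbb E\,\mathrm{ALG}/n$ in expectation.

Altogether $\mathbb E\,\Pi(R)\le7\,\mathbb E\,\mathrm{ALG}/\epsilon$. Adding (3) gives $\mathbb E\,\Pi\le9\,\mathbb E\,\mathrm{ALG}/\epsilon$. Now let $\epsilon$ increase to $\varepsilon_n(D)$. ∎

**Time Complexity.** Step 1 makes $O(n^2)$ queries. Each block has at most $2n$ subsets, so Step 2 also makes $O(n^2)$ queries.

## 5. Matching Limits on Efficient Algorithms

### 5.1. A Hidden Segment of Users

We construct a market with a profitable segment that value queries do not reveal. For a real number $d\ge2$, define
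$$\Psi(y,z)=\begin{cases}\big((y+z)^+\big)^d,&(d-1)y\ge z,\\[3pt] d\,y^+\Big(\dfrac{d\,z^+}{d-1}\Big)^{d-1},&(d-1)y<z.\end{cases}$$
Given $N,\ell,\gamma>0$ and $A\subseteq V$, put $Z=dN+\ell$ and
$$f_A(S)=\gamma\Big[Z^d-\Psi\big(N+\ell-|S\cap A|,\ (d-1)N-|S\setminus A|\big)\Big].$$
Call $S$ *balanced* if $(d-1)(|S\cap A|-\ell)\le|S\setminus A|$. On balanced sets, $f_A(S)=\phi(|S|)$, where
$$\phi(t)=\gamma\big[Z^d-((Z-t)^+)^d\big].$$

**Lemma 2.** *The function $f_A$ is monotone and submodular, and $f_A(\emptyset)=0$. Suppose that all list prices are $1$ and that $A$ is random and independent of the costs. Suppose also that each fixed set is unbalanced with probability at most $\zeta$. Then, for every $p>0$, an algorithm making $Q$ queries has expected profit at most*
$$\max_{t\ge0}\big(\phi(t)-pt\big)+n\Sigma(p)+(Q+1)\,\zeta\gamma Z^d.$$

*Proof.* In the first region, both partial derivatives of $\Psi$ equal $d((y+z)^+)^{d-1}$. In the second region, they vanish for $y<0$, and for $y>0$ they are
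$$\Psi_y=d\Big(\frac{dz}{d-1}\Big)^{d-1},\qquad\Psi_z=d^2y\Big(\frac{dz}{d-1}\Big)^{d-2}.$$
The values and derivatives agree on the boundary between the regions. Since $d\ge2$, both derivatives are nonnegative and nondecreasing in each variable. The marginals of $f_A$ are therefore nonnegative and decreasing. The empty set is balanced, so $f_A(\emptyset)=0$.

Fix the costs and the algorithm's random choices, and run it on $S\mapsto\phi(|S|)$. Except with probability $(Q+1)\zeta$ over $A$, its queries and its output are all balanced. It then behaves identically on $f_A$, and its profit is
$$\phi(|S|)-p|S|+\sum_{v\in S}(p-w_v)\le\max_t\big(\phi(t)-pt\big)+\sum_v(p-w_v)^+.$$
In the remaining event its profit is at most $\gamma Z^d$. Taking expectations proves the bound. ∎

**Theorem 2 (Matching Upper Bound).** *Let $k\ge1$. For every $D$ and $n$, a randomized algorithm making at most $n^k$ queries has ratio at most $75(k+3)\,\varepsilon_n(D)$.*

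*Proof.* The claim is trivial if $\varepsilon_n(D)=1$. Otherwise, let $p$ witness $\epsilon_0$-flatness, and put $\epsilon=(k+3)\epsilon_0$. We show that the ratio is at most $75\epsilon$, so we may assume $\epsilon\le1/2$.

Let $K=nD((1+\epsilon)p)$. Definition 2 gives
$$n\Sigma(p)\le\epsilon^2pK,\qquad\epsilon K\ge(k+3)\ln n.$$
In particular, $K\ge8$ and $\epsilon\ge4/n$. Use the construction with
$$d=2,\quad N=K,\quad\ell=\epsilon K,\quad g=(1+3\epsilon)p,\quad\gamma=\frac g{2Z},$$
and put each user in $A$ independently with probability $1/4$.

For a fixed set $S$, we have $\mathbb E\,3^{|S\cap A|-|S\setminus A|}=1$. By Markov's inequality we may take $\zeta=3^{-\ell}\le n^{-k-3}$.

Here $\phi(t)=gt-gt^2/(2Z)$ for $t\le Z$, and $\phi$ is constant afterwards. Using $Z\le2.5K$ and $p\le g\le2.5p$, Lemma 2 bounds the algorithm's expected profit by
$$\frac{(g-p)^2Z}{2g}+\epsilon^2pK+\frac{gZ}{n^3}\le14\,\epsilon^2pK.$$

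Next consider subsets of $A$ with at most $K$ users. Since $\Psi_y(y,N)\ge4N$ for $y>0$, each user added to form such a subset brings revenue at least
$$4\gamma N=\frac g{1+\epsilon/2}\ge(1+2\epsilon)p.$$
Let $Y$ count the users of $A$ with cost at most $(1+\epsilon)p$. Then $\Pi\ge\epsilon p\min\{Y,\lfloor K\rfloor\}$.

The variable $Y$ is binomial with mean $\mu=K/4$, and $\lfloor K\rfloor\ge\mu+1$. Hence
$$\mathbb E\min\{Y,\lfloor K\rfloor\}\ge\mathbb E\Big[Y-\frac{Y^2}{4\lfloor K\rfloor}\Big]\ge\frac{3\mu}4.$$
It follows that $\mathbb E\,\Pi\ge3\epsilon pK/16$.

A ratio valid for every $A$ is also valid on average over $A$. It is therefore at most $14\cdot16\,\epsilon/3\le75\epsilon$. Letting $\epsilon_0$ decrease to $\varepsilon_n(D)$ completes the proof. ∎

### 5.2. When a Constant Ratio Is Possible

**Theorem 3 (Dichotomy).**

*(a) If $D$ is $C$-doubling, Step 1 of Algorithm 1 alone has ratio $1/(1+\sqrt2\,C)$. This also holds for correlated and nonidentical costs, provided that each cost is $C$-doubling conditional on the others.*

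*(b) If $D$ is not doubling, then $\varepsilon_n(D)\to0$. If $D$ can also be sampled efficiently, no polynomial-time algorithm has a constant ratio on explicit IC networks, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* (a) Take $\epsilon=1/(\sqrt2\,C)$. For every $p$,
$$\Sigma(p)\ge\frac p2D(p/2)\ge\epsilon^2p\,D(2p)\ge\epsilon^2p\,D((1+\epsilon)p).$$
Thus (2) holds at every price, and (3) holds with $R=\emptyset$. This argument uses only the conditional distribution of each cost.

(b) Fix $\epsilon,\delta>0$, and let $J=\lceil\log_{1+\epsilon}2\rceil$. Some $p_0$ satisfies $D(p_0)<\delta^JD(2p_0)$. One of the prices $p=(1+\epsilon)^jp_0$, with $0\le j<J$, then has $D(p)<\delta D((1+\epsilon)p)$. By right-continuity we may take $p$ rational. With $y=D((1+\epsilon)p)>0$, we obtain
$$\Sigma(p)\le\delta py.\tag{4}$$
Taking $\delta=\epsilon^2$ shows that $\varepsilon_n(D)\le\epsilon$ for all large $n$.

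For the hardness claim we use a theorem of Alon et al. (1995): there is $c>0$ such that, for all large $\Delta$, maximum independent set in graphs of maximum degree $\Delta$ is NP-hard to approximate within a factor $\Delta^c$.

Suppose that an algorithm has constant ratio $\rho>0$. Let $H$ be a graph with $h$ vertices, maximum degree $\Delta$ and independence number $\iota\ge h/(\Delta+1)$. Apply (4) with $\epsilon=1/(2\Delta)$. Put $g=(1+1/\Delta)p$ and $M=\lceil1/y\rceil$.

Create a group of $B$ followers for each edge of $H$. Add private groups of the same size so that each vertex has exactly $\Delta$ groups. Followers have $a_v=b_v=0$. For each vertex, create $M$ influencers with $a_v=c_v=1$ and $b_v=0$. Each has probability-one arcs to all followers in that vertex's groups. Set $r=g/(\Delta B)$.

Let $S$ be a set of influencers. Let $I$ be the set of vertices it represents, and let $e(I)$ count the edges inside $I$. Then $f(S)=g|I|-g\,e(I)/\Delta+r|S|$, so
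$$\pi(S)\le\frac p\Delta\big(|I|-e(I)\big)+\sum_{\text{influencers }v}(p-w_v)^++rhM.$$
Paying followers only lowers profit. The last two terms have expectation at most $2\delta ph+rhM$. Choose the constant $\delta$ small, and then the constant $B$ large, so that this is at most $\rho p\iota/(8\Delta)$.

Each vertex has an influencer of cost at most $(1+\epsilon)p$ with probability at least $1/2$. Choosing such influencers on a maximum independent set gives $\mathbb E\,\Pi\ge p\iota/(4\Delta)$. The algorithm's output therefore satisfies $\mathbb E[|I|-e(I)]\ge\rho\iota/8$.

Deleting one endpoint of each edge inside $I$ leaves an independent set of size at least $|I|-e(I)$. Repetition then finds one of size $\rho\iota/16$ with high probability. When $\Delta^c>16/\rho$, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### 5.3. Common Cost Distributions

Theorems 1 and 2 give the following optimal ratios as $n$ grows.

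| Distribution of the noise $W$ | Optimal ratio |
|---|---|
| Atom at the lowest value, such as fixed or two-point costs | $\Theta(\ln n/n)$ |
| Uniform on $[1,2]$ | $\Theta(\sqrt{\ln n/n})$ |
| Log-normal with fixed variance | $\Theta(\ln\ln n/\sqrt{\ln n})$ |
| $D(p)=p^\kappa$ on $[0,1]$, with $\kappa\ge2$ | $\Theta(\ln\kappa/\kappa)$ |
| Uniform on $[0,1]$, exponential, gamma, Weibull | $\Theta(1)$ |

For the first row, take $p$ to be the lowest value, so that $\Sigma(p)=0$. The distributions in the last row are doubling.

For the second row, $p=1$ witnesses $\epsilon=\sqrt{\ln n/n}$. Conversely, for small $\epsilon$, condition (i) forces $p\le1+\epsilon$. Condition (ii) then gives $3\epsilon^2\ge\ln n/n$.

The other two rows follow from the elasticity $pD'(p)/D(p)$. Put $\kappa=\sqrt{\ln n}$ in the log-normal case. In both cases, (ii) ensures that the elasticity is $O(\kappa)$ above $p/2$. Hence
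$$\Sigma(p)=\Omega\big(pD(p)/\kappa\big),\qquad D((1+\epsilon)p)\le e^{O(\kappa\epsilon)}D(p).$$
Condition (i) then requires $\epsilon=\Omega(\ln\kappa/\kappa)$. Conversely, let $(1+\epsilon)p$ be the $n^{-1/2}$ quantile, below which the elasticity is $\Omega(\kappa)$. If $\epsilon$ is a large enough multiple of $\ln\kappa/\kappa$, then $D(p)\le\epsilon^2D((1+\epsilon)p)$, and both conditions hold.

## 6. Exact Ratios for Polynomial Tails

Fix $\kappa\ge1$, and let $q=1+1/\kappa\le2$. Define
$$\xi(s)=1-e^{-s},\qquad\omega(s)=\frac s{\xi(s)^q}.$$
The function $\omega$ strictly decreases up to the point $s^*>0$ at which $e^{s^*}-1=qs^*$. Let $\Lambda=\omega(s^*)>1$, and let $\alpha_\kappa$ be the positive root of
$$\alpha=1-e^{-\Lambda\alpha}.$$
Numerically, $\alpha_1\approx0.8866$, $\alpha_2\approx0.7846$, $\alpha_5\approx0.591$ and $\alpha_{10}\approx0.431$.

Given $0<\beta<\alpha_\kappa$, choose $m$ such that $1-(1+\Lambda\beta/m)^{-m}\ge\beta$. Put $s_j=js^*/m$ and $\mu_j=(1+\Lambda\beta/m)^{j-m}$.

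**Algorithm 2. Ascending Offers**

Start from $S=\emptyset$, with level $x_0=0$ for every user. In rounds $j=1,\dots,m$, process each user $v\notin S$ in a fixed order:

1. Record the score $h_j=\Lambda\mu_{j-1}f(v\mid S)$.
2. Let the user's level $x_j$ be the largest root of
$$\omega(s_j)\,x^q=\sum_{i<j}h_i(x_i-x_{i-1})+h_j(x-x_{j-1}).\tag{5}$$
3. Add $v$ to $S$ if $w_v\le q\,x_j^{q-1}$.

**Algorithm Description.** Each user has its own scores and levels. The offers are internal comparisons, and a selected user is paid $w_v$. The next lemma shows that the offers are low enough to pay for themselves on average. It also shows that they rise quickly enough to limit the value left behind.

**Lemma 3.** *For any scores $h_1,\dots,h_m\ge0$, the levels are nondecreasing. If $h(u)=h_j$ on $(x_{j-1},x_j]$, then*
$$\int_0^yh(u)\,du\ge\Lambda y^q\quad(0\le y\le x_m),\qquad\quad\frac1m\sum_{j=1}^mh_j(y-x_j)^+\le y^q\quad(y\ge0).$$

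*Proof.* Since $\omega$ decreases, the left side of (5) is at most the right side at $x=x_{j-1}$. Thus $x_j\ge x_{j-1}$. The first inequality holds at each level $x_j$ because $\omega(s_j)\ge\Lambda$. It holds between levels because its left side is linear there and its right side is convex.

For the second inequality, rescale the levels by $1/y$ and the scores by $y^{1-q}$, so that $y=1$. For $s\in(s_{j-1},s_j]$, let $x(s)\le x_j$ be the largest root of (5) with $s$ in place of $s_j$. On this interval write $h$ for $h_j$. It suffices to prove
$$\int_0^{s^*}h\,(1-x(s))^+\,ds\le s^*.\tag{6}$$

Initial rounds with zero score contribute nothing. After them the root is simple. So $x(s)$ is smooth with $\dot x>0$ inside each interval, and it can jump only upward between intervals.

Put $Y=x/\xi$, $b=e^s-1$ and $\eta=\dot Y/Y$. Differentiating (5) gives $\frac d{ds}(sY^q)=h\dot x$, that is,
$$h=e^sY^{q-1}\,\frac{1+qs\eta}{1+b\eta}.$$
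Here $1+b\eta>0$ because $\dot x>0$, and $qs\ge b$ because $s\le s^*$. The last fraction equals $1+(qs-b)\eta/(1+b\eta)$, which is at most $1+(qs-b)\eta$. Therefore
$$h\,(1-x)^+\le P(s,Y)+Q(s,Y)\,\dot Y,$$
where
$$P=e^sY^{q-1}(1-\xi Y)^+,\qquad Q=e^s(qs-b)\,Y^{q-2}(1-\xi Y)^+.$$

For $\xi Y<1$, direct differentiation gives
$$Q_s-P_Y=e^s(2b-qs)\,Y^{q-2}(Y-1).$$
Since $2b\ge2s\ge qs$, this expression has the sign of $Y-1$. Both $P$ and $Q$ vanish for $\xi Y\ge1$.

Define the potential
$$\Phi(s,Y)=s+\int_1^YQ(s,z)\,dz.$$
Then $\Phi_Y=Q\ge0$. Because $P(s,1)=1$, we also have
$$\Phi_s-P(s,Y)=\int_1^Y(Q_s-P_Y)(s,z)\,dz\ge0.$$
Thus $h(1-x)^+\le\frac d{ds}\Phi(s,Y(s))$, and upward jumps only increase $\Phi$.

The potential is nonnegative, since it is nondecreasing in both variables and $\Phi(0,0)=0$. Finally, $Q(s^*,\cdot)=0$, so $\Phi(s^*,Y)=s^*$. Integrating proves (6). ∎

**Theorem 4 (Exact Constants).**

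*(a) Suppose that the costs are independent, with densities $\varphi_v$ such that $\varphi_v(w)/w^{\kappa-1}$ is nonincreasing on $(0,\infty)$. Then Algorithm 2 has ratio $\beta$ and makes $O(nm)$ queries.*

*(b) Let $D(p)=p^\kappa$ on $[0,1]$. If $\alpha_\kappa\Lambda\ge2s^*$, no algorithm with $2^{o(n)}$ queries has a constant ratio above $\alpha_\kappa$. The condition holds for $\kappa=2$ and for every $\kappa\ge4$. For $\kappa=1$, no such algorithm has a constant ratio above $8/9$.*

For $\kappa=1$, part (a) covers every nonincreasing density, including uniform and exponential costs with arbitrary user-specific scales.

*Proof.* (a) Let $O$ be the optimal set, which is almost surely unique. Fix $v$ and condition on the other costs. The variable $u=(w_v/q)^\kappa$ has a nonincreasing density, and $w_v=qu^{q-1}$.

Consider the run in which $v$ is never added. It determines scores $h_j$ and levels $x_j$ that do not depend on $u$. The actual run agrees with it until the first round with $u\le x_j$. Also, $v\in O$ exactly when $u$ is below some threshold $y$ that does not depend on $u$.

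By Lemma 3, each of the functions
$$\mathbf 1\{u\le x_m\}\big(h(u)-\Lambda qu^{q-1}\big),\qquad\mathbf 1\{u\le y\}\Big(qu^{q-1}-\frac1m\sum_jh_j\mathbf 1\{u>x_j\}\Big)$$
has a nonnegative integral over every interval $[0,t]$. A nonincreasing density is a mixture of uniform densities on such intervals. Both functions therefore have nonnegative expectation.

Let $S_j$ be the set after round $j$. Let $h_{v,j}$ be the score of $v$ in that round, and let $h_v$ be its score when added. Summing over users gives
$$\mathbb E\sum_{v\in S_m}h_v\ge\Lambda\,\mathbb E\,w(S_m),\qquad\mathbb E\,\frac1m\sum_j\sum_{v\in O\setminus S_j}h_{v,j}\le\mathbb E\,w(O).\tag{7}$$

Write $G_j=f(S_j)$. Telescoping $\mu_j(G_j-f(O))$ yields
$$G_m-(1-\mu_0)f(O)=\sum_j\mu_{j-1}(G_j-G_{j-1})-\frac\beta m\sum_j\Lambda\mu_{j-1}\big(f(O)-G_j\big).$$
The first sum equals $\sum_{v\in S_m}h_v/\Lambda$. By submodularity, the $j$th term of the second sum is at most $\sum_{v\in O\setminus S_j}h_{v,j}$. Using (7) and $1-\mu_0\ge\beta$, we conclude that
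$$\mathbb E\,\pi(S_m)\ge\mathbb E\big[(1-\mu_0)f(O)-\beta w(O)\big]\ge\beta\,\mathbb E\,\Pi.$$

(b) Fix $d\ge2$, $\xi\in(0,1)$ and a small $\delta>0$. Let $\lambda=(1-\xi)^{d-1}/(q\xi^{q-1})$. Use the construction of Section 5.1 with
$$N=\frac nd,\qquad\ell=\delta n,\qquad\gamma=\frac{n^{1-d}}{\lambda qd},$$
and put each user in $A$ independently with probability $1/d$. Hoeffding's inequality gives $\zeta=e^{-\Omega(n)}$.

Measure profit in units of $n/(\lambda qd)$. Since $\mathbb E\,W=1/q$, the set $A$ has expected profit at least $1-\lambda-O(\delta)-o(1)$.

Apply Lemma 2 with $p=\xi^{q-1}$, for which $\Sigma(p)=(1-1/q)\xi^q$. By the choice of $\lambda$, the concave function $1-(1-z)^d-\lambda qd\,pz$ is maximized at $z=\xi$. The algorithm's expected profit is thus at most
$$1-(1-\xi)^d-\lambda d\xi^q+O(\delta)+o(1).$$
Letting $n\to\infty$ and then $\delta\to0$ shows that, whenever $\lambda<1$, its ratio is at most
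$$\frac{1-(1-\xi)^d-\lambda d\xi^q}{1-\lambda}.\tag{8}$$

For $\kappa=1$, take $d=2$ and $\xi=2/3$. Then $\lambda=1/4$, and (8) equals $8/9$.

If $\alpha_\kappa\Lambda\ge2s^*$, take $d=\alpha_\kappa\Lambda/s^*$ and $\xi=\xi(s^*)$. Then $(1-\xi)^d=1-\alpha_\kappa$ and $d\xi^q=\alpha_\kappa$, so the numerator of (8) is $\alpha_\kappa(1-\lambda)$. This numerator is the maximum of $1-(1-z)^d-\lambda dz^q$ over $z\in[0,1]$, which is positive. Hence $\lambda<1$, and (8) equals $\alpha_\kappa$.

It remains to check the condition. It is equivalent to $1-e^{-2s^*}\ge2s^*/\Lambda$, and hence to $\xi^{q-1}\le1-\xi/2$ at $\xi=\xi(s^*)$. For $\kappa=2$ we have $\xi\approx0.5336$, and the two sides are approximately $0.7305$ and $0.7332$. For $\kappa\ge4$ we have $\xi\le1/e$ and $q-1\ge s^*/2$, so
$$\xi^{q-1}\le e^{-s^*/2}\le\frac{1+e^{-s^*}}2=1-\frac\xi2.\qquad∎$$

## 7. Conclusion

### 7.1. Summary

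With independently perturbed costs, the optimal ratio for profit maximization is $\Theta(\varepsilon_n(D))$ for every distribution and every market size. It is constant exactly for doubling distributions. For a range of polynomial tails, the exact constant solves $\alpha=1-e^{-\Lambda\alpha}$.

### 7.2. Industry Readiness

The criterion can be assessed from price data, without reference to the network. What matters is how quickly the supply of users falls as offers are lowered. If it falls at most polynomially, a single greedy ranking is within a constant factor of optimal at every product price. Variation alone is not enough: two-point costs, as used in the experiments of Umrawal et al. (2026), leave the worst case over networks as hard as fixed costs do.

### 7.3. Limitations

Our guarantees compare expected profits, and they allow the firm to choose its budget freely. The sharp upper bounds concern value queries to general submodular revenues. For explicit IC networks we prove the dichotomy but not matching rates. For uniform costs, the optimal constant is located only between $\alpha_1\approx0.8866$ and $8/9\approx0.8889$.

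### 7.4. Future Steps

Natural next questions are to close the gap for uniform costs, to find exact constants for other distributions, and to decide whether explicit cascade structure permits better rates than value queries do.
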